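# Asymptotic eigenvalues and eigenvectors of diagonally scaled symmetric matrices without invertibility assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta(\varepsilon)$ be a diagonal matrix of powers of $\varepsilon$. Usevich and Barthelmé showed that the limiting eigenvalues and eigenvectors of an analytic symmetric matrix $\Delta(H+o(1))\Delta$ come from the successive Schur complements of $H$, for as long as these exist. We treat every real symmetric $H$ and every symmetric remainder of size $o(\varepsilon^\eta)$, $\eta\ge0$, analytic or not. Generalised Schur complements attach a finite list of intervals to $H$. We prove that the spectral limit at order $\varepsilon^s$ is independent of the remainder if and only if $s$ avoids the interiors of these intervals, shortened by $\eta$ at each end. In that case we give the limit in closed form, with a rate. Otherwise we find exactly how many eigenvalues the remainder can move across a threshold of order $\varepsilon^s$.

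As an application, we compute flat limits of radial kernel matrices with no positivity or nondegeneracy condition on the kernel. We assume a power expansion at the origin and a unisolvency condition on the nodes.

**Key words.** matrix perturbations, graded matrices, Schur complements, Bruhat decomposition, kernel matrices, flat limit

**MSC codes.** 15A18, 15A21, 47A55, 47B34, 65F15

## 1. Introduction

Symmetric matrices whose eigenvalues vanish at different rates as $\varepsilon\to0$ occur in approximation theory, statistics and the study of metastability. A standard example is the "flat limit" of the kernel matrix

$$K(\varepsilon)=\big[\psi(\varepsilon\|x_i-x_j\|)\big]_{i,j=1}^n,\qquad x_1,\dots,x_n\in\mathbb R^d. \tag{1.1}$$

After a change of basis, such matrices often take the diagonally scaled form

$$K(\varepsilon)=\Delta\,(H+E(\varepsilon))\,\Delta,\qquad \Delta=\operatorname{diag}(\varepsilon^{\nu_0}I_{b_0},\dots,\varepsilon^{\nu_p}I_{b_p}),\quad \nu_0<\dots<\nu_p, \tag{1.2}$$

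where $H$ is known and the remainder $E(\varepsilon)$ is only known to be small.

The main theorem of Usevich and Barthelmé [18] covers analytic $K$ with $E=o(1)$. If the leading block submatrices of $H$ are invertible, the eigenvalues of $K$ behave like $\varepsilon^{2\nu_i}$ times those of the successive Schur complements of $H$, which also give the limiting eigenspaces. The theorem stops at the first singular Schur complement, and its authors point to analyticity as a limitation.

Singular leading blocks arise for saddle-point matrices and for kernels such as $\exp(-r^4)$ or $J_0(r)$. They change the picture. Eigenvalues of order $\varepsilon^{\nu_i+\nu_j}$ appear, eigenvectors spread over several blocks, and an $o(1)$ remainder can alter the orders themselves. We prove the following.

1. For every real symmetric $H$ and every $\eta\ge0$, we determine exactly the orders at which the spectral limit of (1.2) is the same for all symmetric $E=o(\varepsilon^\eta)$. At those orders we give a formula and a rate. At the others we give the exact range of the eigenvalue counting function (Theorem 4.1). The underlying bounds hold for arbitrary numerical scalings (Theorem 4.3).

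2. The same dichotomy holds for the generalised kernel form $V\Delta(W+E)\Delta V^{\mathsf T}$ in two cases. One is that $V$ has full row rank and $\eta$ is smaller than every gap $\nu_{i+1}-\nu_i$, which includes the setting of [18]. The other is that $V$ has full column rank (Theorem 5.1).

3. For radial kernels with a power expansion at $0$, and nodes that are unisolvent for an explicit polynomial space, we obtain the flat limit of (1.1) from the Padé structure of the Taylor coefficients (Theorem 6.2).

**Relation to previous works.** The asymptotic spectral equivalent, the use of regularised inverses and the generalised kernel form all come from [18]. Schur complement approximations for graded matrices go back to Stewart and Zhang [16]; see also [15], and [13] for a non-analytic positive definite setting. Schur complements also appear in Lidskii's theory [14] and its tropical extension [1]. These results need suitable pivot blocks to be invertible. For a *given* analytic matrix, leading terms can always be computed from enough Taylor coefficients, by iteration [18] or through Jordan chains [8, Ch. 12]. Our question is what $H$ and the size of the remainder determine by themselves.

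Our algebraic tool is a block form of the symmetric Bruhat factorisation [17, 19], with pivots of the kind found in the rank formulas of [12]. We record the pivots as intervals, as is done in persistent homology [4]. Le Peutrec, Nier and Viterbo [11] used such intervals to find the orders of the small eigenvalues of Witten Laplacians. For kernel matrices the closest results are [3, 5, 18, 20], where the eigenvalue orders are organised by polynomial degree.

Sections 2 and 3 collect the algebraic and analytic tools. Section 4 contains the main theorem, section 5 treats the generalised kernel form, and section 6 treats kernel matrices. Two algebraic proofs are in the appendix.

## 2. Generalised Schur complements and related tools

### 2.1. Notation and assumptions

Limits are taken as $\varepsilon\downarrow0$, and no regularity in $\varepsilon$ is assumed. The matrices $H$, $E$ and $K$ are real and symmetric. We write $\|\cdot\|$ for the spectral norm, $A^+$ for the pseudo-inverse and $P_{\mathcal F}$ for the orthogonal projector onto $\mathcal F$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$.

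The scaling splits $\mathbb R^n$ into coordinate subspaces $\mathcal E_0,\dots,\mathcal E_p$ of dimensions $b_i$. The blocks of $H$ are $H_{ij}$, and $H_{<i,\le j}$ and similar symbols denote unions of blocks. A matrix is *unit lower triangular* if it is block lower triangular with identity diagonal blocks. We put $g=\min_i(\nu_{i+1}-\nu_i)$, with $g=\infty$ if $p=0$.

We use three standard facts [10].

* **(F1)** If $A\preceq A'$, then $\lambda_k(A)\le\lambda_k(A')$ for all $k$.
* **(F2)** (Ostrowski) If $B$ is invertible, then $\lambda_k(BAB^{\mathsf T})=\vartheta_k\lambda_k(A)$ with $\|B^{-1}\|^{-2}\le\vartheta_k\le\|B\|^2$.
* **(F3)** Let $N,N'$ be normal and $\omega=\|N-N'\|$. Every eigenvalue of $N'$ is within $\omega$ of an eigenvalue of $N$. Suppose that an eigenvalue $z$ of $N$ is at distance at least $c>4\omega$ from the others. Then the spectral projectors of $N$ and $N'$ for the disc $|\zeta-z|<c/2$ differ by at most $4\omega/c$. (Integrate the resolvent identity around the disc.)

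### 2.2. Generalised Schur complements

**Definition 2.1.** For $0\le i,j\le p$, let $P_{ij}$ be the orthogonal projector onto

$$\mathcal Y_{ij}=\{y\in\mathbb R^{b_j}:\ H_{<i,j}\,y\in\operatorname{ran}H_{<i,<j}\}.$$

Here $\mathcal Y_{0j}=\mathbb R^{b_j}$, and a matrix with no columns has range $\{0\}$. The *generalised Schur complements* of $H$ are

$$S_{ij}=P_{ji}\big(H_{ij}-H_{i,<j}\,(H_{<i,<j})^{+}H_{<i,j}\big)P_{ij}, \tag{2.1}$$

and $S=[S_{ij}]$ is the matrix they form.

If $H_{<i,<i}$ is invertible, $S_{ii}$ is the usual Schur complement.

Call a symmetric matrix *reduced* if there is an orthonormal basis, with each vector in some $\mathcal E_i$, in which the matrix is a direct sum of *pieces* of the following types.

| Type | Basis vectors | Piece | Bar |
|---|---|---|---|
| (a) | $u\in\mathcal E_i$ | $\sigma uu^{\mathsf T}$, $\sigma\ne0$ | $[2\nu_i,2\nu_i]$ |
| (b) | $u\in\mathcal E_i$, $v\in\mathcal E_j$, $i<j$ | $\sigma(uv^{\mathsf T}+vu^{\mathsf T})$, $\sigma>0$ | $[2\nu_i,2\nu_j]$ |
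| (c) | $u\in\mathcal E_i$ | $0$ | $[2\nu_i,\infty]$ |

The last column assigns to each piece an interval, called its *bar*.

**Proposition 2.2.** *For every symmetric $H$, the matrix $S$ is reduced, and $H=LSL^{\mathsf T}$ for some unit lower triangular $L$. No other reduced matrix has this property.*

The proof is in the appendix. The numbers $\sigma$ are the nonzero eigenvalues of the $S_{ii}$ and the nonzero singular values of the $S_{ij}$, $i<j$. Thus $[2\nu_i,2\nu_j]$ occurs $\operatorname{rank}S_{ij}$ times for $i\le j$, and $[2\nu_i,\infty]$ occurs $b_i-\sum_j\operatorname{rank}S_{ij}$ times. We call these intervals the *bars of $H$*.

**Example 2.3.** Our running example has $\Delta=\operatorname{diag}(1,\varepsilon,\varepsilon^2,\varepsilon^3)$ and

$$H=\begin{pmatrix}1&1&1&1\\1&1&2&2\\1&2&1&3\\1&2&3&2\end{pmatrix},\qquad S=\begin{pmatrix}1&0&0&0\\0&0&1&0\\0&1&0&0\\0&0&0&-3\end{pmatrix}.$$

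The usual sequence of Schur complements is $1,0$ and then stops. The bars are $[0,0]$, $[2,4]$ and $[6,6]$.

## 3. The asymptotic spectral equivalent, order by order

### 3.1. Definition and basic properties

Suppose that $K$ is analytic, with nonzero eigenvalues $\varepsilon^{\alpha_k}(\tilde\lambda_k+o(1))$, $\tilde\lambda_k\neq0$, and limiting orthonormal eigenvectors $\tilde u_k$. Its *asymptotic spectral equivalent* (ASE) is $\sum_k\varepsilon^{\alpha_k}\tilde\lambda_k\tilde u_k\tilde u_k^{\mathsf T}$ [18]. We need a version that makes sense at a single order and without analyticity. For $t>0$, consider the regularised inverse with an imaginary shift,

$$M(t,K)=K(K+\mathrm itI)^{-1}=I-\mathrm it\,(K+\mathrm itI)^{-1}.$$

**Definition 3.1.** Let $\mathcal F$ be a subspace and $T$ a symmetric matrix that vanishes on $\mathcal F$. The family $K(\varepsilon)$ has *limit $(\mathcal F,T)$ at order $s\in\mathbb R$* if

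$$M(\varepsilon^s,K(\varepsilon))\to P_{\mathcal F}+T(T+\mathrm iI)^{-1}.$$

**Lemma 3.2.** *If $K$ has limit $(\mathcal F,T)$ at order $s$, the eigenvalues of $\varepsilon^{-s}K(\varepsilon)$ split into the following clusters.*

1. *Exactly $\dim\mathcal F$ of them tend to infinity in modulus, and their spectral projector tends to $P_{\mathcal F}$.*
2. *For each eigenvalue $\tau$ of $T|_{\mathcal F^\perp}$, one cluster tends to $\tau$, and its spectral projector tends to the corresponding eigenprojector.*

*Proof.* The map $\chi(\lambda)=\lambda/(\lambda+\mathrm i)$ is a diffeomorphism from $\mathbb R\cup\{\infty\}$ onto a circle, with $\chi(\infty)=1$. The matrix $M(\varepsilon^s,K)=\chi(\varepsilon^{-s}K)$ is normal. Its limit equals $\chi(\infty)I$ on $\mathcal F$ and $\chi(T)$ on $\mathcal F^\perp$. Apply (F3). ∎

For analytic $K$, the matrix $T$ is the coefficient of $\varepsilon^s$ in the ASE, and $\mathcal F$ is spanned by the $\tilde u_k$ with $\alpha_k<s$.

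### 3.2. Perturbations of regularised inverses

It is shown in [18] that congruence by $I+O(\varepsilon)$ preserves the ASE. The next lemma is a quantitative version, in the spirit of [6].

**Lemma 3.3.** *For symmetric $A$, invertible $B$ and $t>0$,*

$$\|M(t,BAB^{\mathsf T})-M(t,A)\|\le\max\{\|B-I\|,\|B^{-1}-I\|\}.$$

*Proof.* Put $K=BAB^{\mathsf T}$, $M=M(t,K)$, $M'=M(t,A)$, $N=I-M$ and $N'=I-M'$. Multiply the identity $KB^{-\mathsf T}=BA$ by $\mathrm it(K+\mathrm itI)^{-1}$ on the left and by $(A+\mathrm itI)^{-1}$ on the right. This gives $MB^{-\mathsf T}N'=NBM'$. Since $M-M'=MN'-NM'$, we obtain

$$M-M'=\begin{pmatrix}M&N\end{pmatrix}\begin{pmatrix}I-B^{-\mathsf T}&0\\0&B-I\end{pmatrix}\begin{pmatrix}N'\\M'\end{pmatrix}.$$

The outer factors have norm $1$, because $|\chi|^2+|1-\chi|^2=1$. ∎

**Lemma 3.4.** *Let $A,E,\Delta$ be symmetric and $R=(A+\mathrm itI)^{-1}$. If $\|\Delta R\Delta\|\le\kappa$, $\|E\|\le\delta$ and $\delta\kappa<1$, then*

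$$\|M(t,A+\Delta E\Delta)-M(t,A)\|\le\frac{\delta\kappa}{1-\delta\kappa}.$$

*Proof.* Put $G=\Delta R\Delta$. The Woodbury formula gives

$$(A+\Delta E\Delta+\mathrm itI)^{-1}-R=-R\Delta\,E(I+GE)^{-1}\Delta R.$$

From $R^*-R=2\mathrm itR^*R$ we get $t\|R\Delta\|^2=\frac12\|G^*-G\|\le\kappa$. Also $\|\Delta R\|=\|R\Delta\|$, since $R^{\mathsf T}=R$. Multiplying the displayed identity by $t$ and taking norms proves the bound. ∎

## 4. Matrices in diagonal-scaling form

### 4.1. ASE for an arbitrary coefficient matrix

Fix $\eta\ge0$, and call a symmetric remainder *admissible* if $\|E(\varepsilon)\|=o(\varepsilon^\eta)$. We say that the order $s$ is *determined* if all families (1.2) with admissible $E$ have one and the same limit at order $s$.

Let $T_\alpha$ be obtained from $S$ by keeping only the blocks with $\nu_i+\nu_j=\alpha$. Set

$$K_0(\varepsilon)=\Delta S\Delta=\sum_\alpha\varepsilon^\alpha T_\alpha,\qquad \mathcal F_s=\bigoplus_{\alpha<s}\operatorname{ran}T_\alpha.$$

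Each nonzero piece of $S$ belongs to a single $T_\alpha$, namely the one for which $\alpha$ is the midpoint of its bar. The ranges of the $T_\alpha$ are therefore mutually orthogonal. Finally, define

$$m_\eta(s)=\#\{\text{bars }[s_-,s_+]:\ s_-+\eta<s<s_+-\eta\},$$

$$h(s)=\max\Big\{0,\ \max_{\text{bars}}\min(s-s_-,\,s_+-s)\Big\}.$$

Bars are counted with multiplicity. Note that $m_\eta(s)=0$ exactly when $h(s)\le\eta$.

**Theorem 4.1.** *Let $H$ be any real symmetric matrix, $\eta\ge0$, $s\in\mathbb R$ and $m=m_\eta(s)$. The order $s$ is determined if and only if $m=0$. More precisely:*

1. *If $m=0$, then for every admissible $E$ the family $K$ has limit $(\mathcal F_s,T_s)$ at order $s$. Let $\tau$ be a nonzero eigenvalue of $T_s$, and put $\omega=\varepsilon^g+\varepsilon^{-h(s)}\|E(\varepsilon)\|$. The corresponding eigenvalues of $K$ are $\varepsilon^s(\tau+O(\omega))$, and their spectral projector is within $O(\omega)$ of the eigenprojector of $T_s$.*

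2. *If $m>0$, then for any nonzero real $\tau_1,\dots,\tau_m$ there is an admissible $E$ for which $K$ has $m$ eigenvalues $\varepsilon^s(\tau_k+o(1))$. If $s$ and the $\nu_i$ are integers, $E$ can be taken polynomial in $\varepsilon$.*

3. *Let $\tau>0$ not be an eigenvalue of $T_s$. Let $n_\circ$ be the number of eigenvalues of $K_0$ that exceed $\tau\varepsilon^s$ for small $\varepsilon$ and come from pieces not counted in $m$. For every admissible $E$ and all small $\varepsilon$, the number of eigenvalues of $K$ above $\tau\varepsilon^s$ lies in $\{n_\circ,\dots,n_\circ+m\}$. Each of these values is attained by some admissible $E$.*

The proof is given in section 4.3. For negative thresholds, apply part 3 to $-K$. If $E=0$, part 1 applies at every order, since we may take $\eta=h(s)$.

**Corollary 4.2.**

1. *All orders are determined if and only if $H$ is invertible and $|\nu_j-\nu_i|\le\eta$ whenever $S_{ij}\ne0$. The ASE is then $\Delta S\Delta$. The leading terms of the eigenvalues are $\varepsilon^{2\nu_i}$ times the nonzero eigenvalues of $S_{ii}$, and $\pm\varepsilon^{\nu_i+\nu_j}$ times the nonzero singular values of $S_{ij}$, $i<j$.*

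2. *For $\eta=0$, we have $m_0(s)=\dim\ker H_{\mathcal I,\mathcal J}$, where $\mathcal I=\{i:2\nu_i\le s\}$ and $\mathcal J=\{j:2\nu_j<s\}$. In particular, the order $2\nu_k$ is determined if and only if $H_{\le k,<k}$ has full column rank.*

*Proof.* The interval $(2\nu_i+\eta,2\nu_j-\eta)$ is empty exactly when $\nu_j-\nu_i\le\eta$. Infinite bars occur exactly when $H$ is singular. This proves part 1.

For part 2, triangularity gives $H_{\mathcal I,\mathcal J}=L_{\mathcal I,\mathcal I}S_{\mathcal I,\mathcal J}L_{\mathcal J,\mathcal J}^{\mathsf T}$. The kernel of $S_{\mathcal I,\mathcal J}$ is spanned by the vectors $u$ of the pieces with $s_-<s<s_+$. ∎

Part 2 contains the main theorem of [18]. If $H_{\le k,\le k}$ is invertible for all $k<j$, then every order $s\le2\nu_j$ is determined, and the nonzero $T_s$ in that range are the usual Schur complements. It also shows that, for $\eta=0$, invertibility of *all* leading block submatrices is necessary for all orders to be determined. Invertibility of $H$ alone is not enough.

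Theorem 4.1 rests on the following bounds, in which the scales are arbitrary numbers.

**Theorem 4.3.** *Let $K=\Delta(H+E)\Delta$ with $\Delta=\operatorname{diag}(d_0I_{b_0},\dots,d_pI_{b_p})$ and $d_0>\dots>d_p>0$. Write $H=LSL^{\mathsf T}$ as in Proposition 2.2, let $\delta\ge\|L^{-1}EL^{-\mathsf T}\|$, and put*

$$\rho=\max_i\frac{d_{i+1}}{d_i},\qquad \theta=\frac{\rho}{1-\rho}\max\{\|L\|,\|L^{-1}\|\},\qquad A(e)=\Delta(S+eI)\Delta,$$

*with $\rho=0$ if $p=0$.*

1. *For every $k$, we have $\lambda_k(K)=\vartheta_k\xi_k$, where*
$$(1+\theta)^{-2}\le\vartheta_k\le(1+\theta)^2,\qquad \lambda_k(A(-\delta))\le\xi_k\le\lambda_k(A(\delta)).$$
*Every value of $\xi_k$ in this interval occurs for some $E=eLL^{\mathsf T}$ with $|e|\le\delta$.*

2. *For $t>0$, let $\kappa(t)$ be the maximum, over the pieces of $S$, of*
$$\text{(a) }\ \frac1{|\sigma|},\qquad \text{(b) }\ \frac1\sigma+\min\Big\{\frac{d_i^2}{t},\frac{t}{\sigma^2d_j^2}\Big\},\qquad \text{(c) }\ \frac{d_i^2}{t}.$$
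*If $\delta\kappa(t)<1$, then*
$$\|M(t,K)-M(t,\Delta S\Delta)\|\le\theta+\frac{\delta\kappa(t)}{1-\delta\kappa(t)}.$$

The interval in part 1 is explicit. The three types of pieces give $A(e)$ the eigenvalues

$$(\sigma+e)d_i^2,\qquad \tfrac12\Big(e(d_i^2+d_j^2)\pm\sqrt{e^2(d_i^2-d_j^2)^2+4\sigma^2d_i^2d_j^2}\Big),\qquad ed_i^2.$$

### 4.2. Using Theorem 4.1

In practice, one computes $S$ from (2.1), or by the elimination described in the appendix, and lists the bars. Each finite bar predicts eigenvalues whose order is its midpoint. The remainder can affect the limit only at orders inside a bar shortened by $\eta$ at both ends.

**Example 4.4** (Example 2.3, continued). For $E=o(\varepsilon)$, all orders are determined. The eigenvalues are asymptotic to $1$, $\pm\varepsilon^3$ and $-3\varepsilon^6$. In terms of the coordinate vectors, the limiting eigenvectors are $e_1$, $(e_2\pm e_3)/\sqrt2$ and $e_4$.

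For $E=o(1)$, the undetermined orders are exactly those in $(2,4)$. The choice $E=c\varepsilon\,e_2e_2^{\mathsf T}$ changes the middle eigenvalues to leading terms $\frac12(c\pm\sqrt{c^2+4})\varepsilon^3$. The choice $E=\varepsilon^{1/2}e_2e_2^{\mathsf T}$ changes them to $\varepsilon^{5/2}$ and $-\varepsilon^{7/2}$. The last eigenvalue is asymptotic to $-3\varepsilon^6$ for every $E=o(1)$, with limiting eigenvector $e_4$, although it lies beyond a singular Schur complement.

**Example 4.5.** Neither term of the rate $\omega$ can be improved in general. Take $\Delta=\operatorname{diag}(1,\varepsilon)$, $H=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ and $E=\operatorname{diag}(e,0)$ with $e=o(\varepsilon)$. Then $g=h(1)=1$, and the eigenvalues are

$$\varepsilon\Big(\pm1+\frac\varepsilon2+\frac e{2\varepsilon}+O(\omega^2)\Big).$$

### 4.3. Proof of the main theorem

*Proof of Theorem 4.3.* Put $B=\Delta L\Delta^{-1}$, $E'=L^{-1}EL^{-\mathsf T}$ and $K'=\Delta(S+E')\Delta$, so that

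$$K=BK'B^{\mathsf T}. \tag{4.1}$$

The $k$th block subdiagonal of $B$ has norm at most $\rho^k\|L\|$. Summing over $k\ge1$ gives $\|B-I\|\le\theta$. The same argument for $L^{-1}$ gives $\|B^{-1}-I\|\le\theta$.

Since $A(-\delta)\preceq K'\preceq A(\delta)$, the bounds in part 1 follow from (F1) and (F2) with $\xi_k=\lambda_k(K')$. For $E=eLL^{\mathsf T}$ we have $K'=A(e)$. Continuity in $e$ then shows that the whole interval is attained.

For part 2, note that

$$\Delta(\Delta S\Delta+\mathrm itI)^{-1}\Delta=(S+\mathrm it\Delta^{-2})^{-1}$$

is a direct sum over the pieces. On pieces (a) and (c), its norm is at most $1/|\sigma|$ and $d_i^2/t$ respectively. On a piece (b), put $x=t/d_i^2$ and $y=t/d_j^2$, so that $x<y$. Then

$$\left\|\begin{pmatrix}\mathrm ix&\sigma\\\sigma&\mathrm iy\end{pmatrix}^{-1}\right\|\le\frac{\sigma+y}{\sigma^2+xy}\le\frac1\sigma+\min\Big\{\frac1x,\frac y{\sigma^2}\Big\}.$$

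Lemma 3.4 therefore applies with $\kappa=\kappa(t)$ and compares $K'$ with $\Delta S\Delta$. Lemma 3.3 and (4.1) compare $K$ with $K'$. ∎

*Proof of Theorem 4.1.* Apply Theorem 4.3 with $d_i=\varepsilon^{\nu_i}$ and $\delta=\|L^{-1}EL^{-\mathsf T}\|$. Then

$$\theta=O(\varepsilon^g),\qquad \delta=O(\|E\|),\qquad \kappa(\varepsilon^s)=O(\varepsilon^{-h(s)}). \tag{4.2}$$

*Part 1.* The matrix $\varepsilon^{-s}K_0=\sum_\alpha\varepsilon^{\alpha-s}T_\alpha$ has constant eigenvectors, and it has limit $(\mathcal F_s,T_s)$ in the sense that $K_0$ satisfies Definition 3.1. Since $h(s)\le\eta$, we have $\omega\to0$. By (4.2),

$$\|M(\varepsilon^s,K)-M(\varepsilon^s,K_0)\|=O(\omega).$$

Hence $K$ has the same limit as $K_0$. For small $\varepsilon$, the number $\chi(\tau)$ is an eigenvalue of $M(\varepsilon^s,K_0)$ whose eigenspace is $\ker(T_s-\tau I)$. It stays at a distance bounded below from the other eigenvalues. The rates follow from (F3).

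*Part 2.* Number the pieces counted in $m$ from $1$ to $m$. Let $u_k$ be the vector $u$ of the $k$th piece, and $[s_-,s_+]$ its bar. Put

$$c_k(\varepsilon)=\begin{cases}\tau_k\varepsilon^{s-s_-}-\sigma^2\tau_k^{-1}\varepsilon^{s_+-s}&\text{for type (b)},\\ \tau_k\varepsilon^{s-s_-}&\text{for type (c)}.\end{cases}$$

All the exponents exceed $\eta$. So $E=L\big(\sum_kc_ku_ku_k^{\mathsf T}\big)L^{\mathsf T}$ is admissible, and it is polynomial when $s$ and the $\nu_i$ are integers.

The matrix $K'$ in (4.1) is again a direct sum over the pieces. On the $k$th piece it has the eigenvalue $\tau_k\varepsilon^s$. This is immediate for type (c). For type (b), $\tau_k\varepsilon^s$ is a root of the characteristic polynomial

$$\lambda^2-c_k\varepsilon^{s_-}\lambda-\sigma^2\varepsilon^{s_-+s_+}. \tag{4.3}$$

Part 2 now follows from (F2). Since $\tau_1$ is arbitrary and a fixed matrix $T$ has finitely many eigenvalues, Lemma 3.2 shows that the order $s$ is not determined.

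*Part 3.* Choose $0<\tau_-<\tau<\tau_+$ so that $T_s$ has no eigenvalue in $[\tau_-,\tau_+]$. Let $A_\circ(e)$ be the restriction of $A(e)$ to the span of the pieces not counted in $m$. For these pieces, $\kappa(\varepsilon^s)=O(\varepsilon^{-\eta})$. Theorem 4.3(2), applied on their span, gives

$$\sup_{|e|\le\delta}\|M(\varepsilon^s,A_\circ(e))-M(\varepsilon^s,A_\circ(0))\|\to0.$$

By (F3), for small $\varepsilon$ no $A_\circ(e)$ with $|e|\le\delta$ has an eigenvalue in $[\tau_-\varepsilon^s,\tau_+\varepsilon^s]$. By continuity in $e$, each of them has exactly $n_\circ$ eigenvalues above this interval.

Each of the other $m$ pieces gives $A(e)$ at most one positive eigenvalue. Indeed, such a piece is either one-dimensional or has negative determinant once $\delta<\sigma$. Therefore

$$\lambda_{n_\circ}(A(-\delta))>\tau_+\varepsilon^s,\qquad \lambda_{n_\circ+m+1}(A(\delta))<\tau_-\varepsilon^s,$$

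where an inequality is omitted if its index is out of range. Theorem 4.3(1) and $\theta\to0$ give the asserted bounds.

To attain $n_\circ+j$, use the construction of part 2 with $\tau_k>\tau_+$ for $j$ indices and $0<\tau_k<\tau_-$ for the others. The second root of (4.3) is negative. So $K'$ has $n_\circ+j$ eigenvalues above $\tau_+\varepsilon^s$, and all its other eigenvalues are below $\tau_-\varepsilon^s$. Apply (F2) once more. ∎

## 5. Generalised kernel form

### 5.1. ASE of matrices in generalised kernel form

We turn to families

$$K(\varepsilon)=V\Delta\,(W+E(\varepsilon))\,\Delta V^{\mathsf T}. \tag{5.1}$$

Here $W$ is any symmetric matrix, $E$ is admissible, and $V=(V_0\ \cdots\ V_p)$ has $n$ rows. Determined orders are defined as before.

Let the columns of $Q_i$ be an orthonormal basis of $\operatorname{ran}V_{\le i}\cap(\operatorname{ran}V_{<i})^\perp$, and let $Q=(Q_0\ \cdots\ Q_p)$. Let $\Delta_Q$ be the scaling with the exponents $\nu_i$ and the block sizes of $Q$. Empty blocks are dropped.

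**Theorem 5.1.**

1. *Suppose that $\operatorname{rank}V=n$ and $0\le\eta<g$. Define $H$ by $H_{ij}=Q_i^{\mathsf T}V_iW_{ij}V_j^{\mathsf T}Q_j$, and compute $m_\eta,\mathcal F_s,T_s$ from $H$ and $\Delta_Q$. The order $s$ is determined if and only if $m_\eta(s)=0$. The limit is then $(Q\mathcal F_s,\,QT_sQ^{\mathsf T})$.*

2. *Let $\eta\ge0$ be arbitrary, and compute $m_\eta,\mathcal F_s,T_s$ from $W$ and $\Delta$. If $m_\eta(s)=0$ and $V$ is injective on $\mathcal F_s$, the order $s$ is determined. The limit is then*
$$(V\mathcal F_s,\ \Pi VT_sV^{\mathsf T}\Pi),\qquad \Pi=I-P_{V\mathcal F_s}.$$
*If $V$ has full column rank, the condition $m_\eta(s)=0$ is also necessary.*

### 5.2. Proof of Theorem 5.1

We first describe how limits behave under a rectangular congruence.

**Lemma 5.2.** *Let $A(\varepsilon)$ have limit $(\mathcal F,T)$ at order $s$. Let $V$ be injective on $\mathcal F$, and let $C(\varepsilon)\to C$ be symmetric. Then $VA(\varepsilon)V^{\mathsf T}+\varepsilon^sC(\varepsilon)$ has limit*

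$$\big(V\mathcal F,\ \Pi(VTV^{\mathsf T}+C)\Pi\big),\qquad \Pi=I-P_{V\mathcal F},$$

*at order $s$.*

*Proof.* Let $U_0$ be an orthonormal basis of $\mathcal F$, and let $P(\varepsilon)\to P_{\mathcal F}$ be the projector in Lemma 3.2(1). Put $U=PU_0(U_0^{\mathsf T}PU_0)^{-1/2}$, so that $U\to U_0$. By Lemma 3.2,

$$\varepsilon^{-s}A=UDU^{\mathsf T}+T+o(1),\qquad D^{-1}\to0.$$

Put $X=VU$ and $Y=VTV^{\mathsf T}+C$. The limit $X_0=VU_0$ of $X$ has full column rank. The matrix $(XDX^{\mathsf T}+Y+o(1)+\mathrm iI)^{-1}$ is the top left block of the inverse of

$$\begin{pmatrix}Y+o(1)+\mathrm iI&X\\X^{\mathsf T}&-D^{-1}\end{pmatrix},\quad\text{which tends to}\quad\begin{pmatrix}Y+\mathrm iI&X_0\\X_0^{\mathsf T}&0\end{pmatrix}.$$

The equations $(Y+\mathrm iI)x+X_0y=f$ and $X_0^{\mathsf T}x=0$ force $x=(\Pi Y\Pi+\mathrm iI)^{-1}\Pi f$, and they then determine $y$. So the limiting matrix is invertible. The regularised inverse therefore tends to $I-\mathrm i(\Pi Y\Pi+\mathrm iI)^{-1}\Pi$, which is the asserted limit. ∎

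*Proof of Theorem 5.1.* For part 1, we use the reduction of [18] and check that it loses no information. We have $Q^{\mathsf T}V\Delta=\Delta_QR(\varepsilon)$, where $R(\varepsilon)_{ij}=\varepsilon^{\nu_j-\nu_i}Q_i^{\mathsf T}V_j$. These blocks vanish for $j<i$. Hence $R(\varepsilon)=R_0+O(\varepsilon^g)$, where $R_0=\operatorname{diag}(Q_i^{\mathsf T}V_i)$ has full row rank and $H=R_0WR_0^{\mathsf T}$. Thus

$$Q^{\mathsf T}KQ=\Delta_Q(H+E')\Delta_Q,\qquad E'=R(W+E)R^{\mathsf T}-H.$$

The remainder $E'$ is admissible because $\eta<g$. Conversely, for small $\varepsilon$, every admissible $E'$ arises from the admissible remainder

$$E=R^+(E'+H-RWR^{\mathsf T})(R^+)^{\mathsf T}.$$

The two classes of families coincide, and Theorem 4.1 applies.

In part 2, sufficiency follows from Theorem 4.1 and Lemma 5.2. For necessity, suppose that $V$ has full column rank and that all families (5.1) have the same limit $(\mathcal G,T)$. Lemma 3.2 gives $\mathcal G\subseteq\operatorname{ran}V$, so $V^+$ is injective on $\mathcal G$. By Lemma 5.2, all the families $V^+K(V^+)^{\mathsf T}=\Delta(W+E)\Delta$ have a common limit. Theorem 4.1 then gives $m_\eta(s)=0$. ∎

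## 6. Application to kernel matrices

### 6.1. Background and notation

Fix $s\ge0$. Assume that $\psi(0)=f_0$ and that

$$\psi(r)=\sum_{0\le2k\le s}f_kr^{2k}+c\,r^s+o(r^s)\qquad(r\downarrow0), \tag{6.1}$$

where $c=0$ if $s$ is an even integer. Smooth even functions satisfy this for every $s$, with $c=0$. Matérn kernels of non-integer smoothness $\nu$ satisfy it with $s=2\nu$. Put

$$\mu_k=(-4)^k\,k!\,(d/2)_k\,f_k\quad(2k\le s),\qquad \mu_k=0\quad(2k>s),$$

where $(x)_k$ is the rising factorial.

Let $\mathcal H_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$ on $\mathbb R^d$. Choose a real basis $\mathcal B_\ell$ that is orthonormal for the uniform probability measure on the unit sphere. The polynomials

$$\phi_{Y,j}(x)=\frac{(-1)^j\|x\|^{2j}\,Y(x)}{2^{\ell+2j}\,j!\,(d/2)_{\ell+j}},\qquad Y\in\mathcal B_\ell,\quad \ell,j\ge0,$$

are linearly independent.

For each $\ell$ with $\mathcal H_\ell\ne0$, define a linear functional on $\mathbb R[u]$ by $\mathcal L_\ell(u^k)=\mu_{\ell+k}$. An integer $a$ is a *normal index* if $a=0$ or $\det[\mu_{\ell+j+j'}]_{0\le j,j'<a}\ne0$. In that case there is a unique monic polynomial $q_a$ of degree $a$ with $\mathcal L_\ell(u^jq_a)=0$ for $j<a$.

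A *Padé block* is a triple $\beta=(\ell,a,a')$ in which $a<a'$ are consecutive normal indices. Its order, weight, polynomial space and kernel are

$$\alpha_\beta=2(\ell+a+a'-1),\qquad \gamma_\beta=\mathcal L_\ell(u^{a'-1}q_a),$$

$$\mathcal P_\beta=\operatorname{span}\{\phi_{Y,j}:\ Y\in\mathcal B_\ell,\ a\le j<a'\},$$

$$k_\beta(x,y)=\gamma_\beta\sum_{Y\in\mathcal B_\ell}\sum_{j=a}^{a'-1}\phi_{Y,j}(x)\,\phi_{Y,\,a+a'-1-j}(y).$$

The following structure of Hankel matrices is classical [9]. The appendix proves it in the form we need.

**Lemma 6.1.** *Each $\gamma_\beta$ is nonzero. For each $\ell$,*

$$[\mu_{\ell+j+j'}]_{0\le j,j'\le s/2}=L_\ell S_\ell L_\ell^{\mathsf T},$$

*where $L_\ell$ is lower triangular with unit diagonal. For each Padé block $\beta=(\ell,a,a')$, the matrix $S_\ell$ has the entry $\gamma_\beta$ at the positions with $a\le j,j'<a'$ and $j+j'=a+a'-1$. All its other entries vanish.*

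The proof also shows that a block of order $\alpha$ depends only on $f_0,\dots,f_{\alpha/2}$. For a smooth even kernel, one list of blocks, computed from the full Taylor series, therefore serves for all $s$.

### 6.2. Results for radial kernels

Write $\mathcal P_{<s}=\bigoplus_{\alpha_\beta<s}\mathcal P_\beta$, and define $\mathcal P_{\le s}$ likewise. The nodes are *unisolvent* for a polynomial space if no nonzero element of it vanishes at all of them. This holds for generic nodes when $n$ is at least the dimension of the space.

**Theorem 6.2.** *Let $\psi$ satisfy (6.1), and let the nodes be unisolvent for $\mathcal P_{<s}$. Then the kernel matrix (1.1) has limit $(\mathcal F,T)$ at order $s$, where*

$$\mathcal F=\{(f(x_i))_{i=1}^n:\ f\in\mathcal P_{<s}\},\qquad T=P_{\mathcal F^\perp}\Big[\sum_{\alpha_\beta=s}k_\beta(x_i,x_j)+c\|x_i-x_j\|^s\Big]_{i,j}P_{\mathcal F^\perp}.$$

*If moreover $s$ is an even integer and the nodes are unisolvent for $\mathcal P_{\le s}$, the number of eigenvalues of exact order $\varepsilon^s$ is*

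$$\sum_{\alpha_\beta=s}(a'-a)\dim\mathcal H_\ell.$$

*Proof.* Let $\omega$ be uniform on the unit sphere, and let $Y\in\mathcal B_\ell$. The Bessel function form of the Funk–Hecke formula [2, §9.10] reads

$$\mathbb E\big[e^{\mathrm it\,\omega\cdot x}\,Y(\omega)\big]=\mathrm i^\ell\sum_{j\ge0}t^{\ell+2j}\phi_{Y,j}(x).$$

For $d=1$, these are the series of the cosine and the sine. Evaluate $\mathbb E[e^{\mathrm it\,\omega\cdot(x-y)}]$ first by the case $\ell=0$ and then by Parseval's identity. Comparing the coefficients of $t^{2k}$ gives

$$\frac{\|x-y\|^{2k}}{(-4)^k\,k!\,(d/2)_k}=\sum_{\ell+j+j'=k}\ \sum_{Y\in\mathcal B_\ell}\phi_{Y,j}(x)\phi_{Y,j'}(y). \tag{6.2}$$

Use coordinates $(Y,j)$ with $Y\in\mathcal B_\ell$ and $\ell,j\le s/2$. Let the columns of $V$ be the values of the $\phi_{Y,j}$ at the nodes, and let $\Delta=\operatorname{diag}(\varepsilon^{\ell+2j})$. Let $W$ be the direct sum, over all $Y$, of the Hankel matrices in Lemma 6.1. By (6.1) and (6.2),

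$$K(\varepsilon)=V\Delta W\Delta V^{\mathsf T}+\varepsilon^s\big(c\,[\|x_i-x_j\|^s]+o(1)\big). \tag{6.3}$$

Order the coordinates by the degree $\ell+2j$. The direct sum of the $L_\ell$ is then unit lower triangular, and the direct sum of the $S_\ell$ is reduced. By uniqueness in Proposition 2.2, the latter is the matrix $S$ of $W$.

All pieces coming from a block $\beta$ have the same midpoint, namely $(\ell+2j)+(\ell+2j')=\alpha_\beta$. Hence $V\mathcal F_s=\mathcal F$ and $VT_sV^{\mathsf T}=\sum_{\alpha_\beta=s}[k_\beta(x_i,x_j)]$. Unisolvency says that $V$ is injective on $\mathcal F_s$. Theorem 4.1 with $E=0$ shows that $\Delta W\Delta$ has limit $(\mathcal F_s,T_s)$. Applying Lemma 5.2 to (6.3) proves the first claim.

Under the additional assumptions, $c=0$ and $P_{\mathcal F^\perp}V$ is injective on $\operatorname{ran}T_s$. So $\operatorname{rank}T=\operatorname{rank}T_s$, which is the stated number. ∎

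**Example 6.3.** In each case the nodes are assumed unisolvent for the spaces involved.

* If no Hankel determinant of the full Taylor series vanishes, then $a'=a+1$ and $\alpha_\beta=2(\ell+2a)$. This is twice the degree, and we recover the unisolvent result of [18].
* For $\psi=J_0$ in dimension $2$, one of the kernels studied in [7], the Taylor series gives $\mu_k=1$ for all $k$. The only blocks are $(\ell,0,1)$. There are two eigenvalues of each order $\varepsilon^{2\ell}$, $\ell\ge1$, and their limiting eigenvectors are discrete orthogonal *harmonic* polynomials.
* For $\psi(r)=\exp(-r^4)$, we have $\mu_1=0$ and $\mu_0\mu_2\ne0$. There is no block of order $2$. The blocks of order $4$ are $(0,1,2)$, $(1,0,2)$ and, if $d\ge2$, $(2,0,1)$. They give $d(d+5)/2$ eigenvalues of order $\varepsilon^4$, whose limiting eigenvectors involve polynomials of degrees $1$, $2$ and $3$.

## 7. Conclusion

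For diagonally scaled symmetric matrices with a remainder $o(\varepsilon^\eta)$, Theorem 4.1 decides at every order whether $H$ determines the spectral limit, and computes the limit when it does.

Three questions are not settled here. As in [18], a multiple eigenvalue of $T_s$ yields a limiting eigenspace and not individual eigenvectors. Inside an undetermined interval, we give the range of each eigenvalue but not their joint range. Finally, for a general matrix $V$ and $\eta\ge g$, Theorem 5.1 gives only a sufficient condition.

## 8. Appendix

*Proof of Proposition 2.2.* **Existence.** We show by induction on $n$, allowing trivial blocks, that $H=LS'L^{\mathsf T}$ with $S'$ reduced. If $H=0$, there is nothing to prove. Otherwise, let $i$ index the first nonzero block row, and let $H_{ij}$ be its first nonzero block. By symmetry, $j\ge i$ and the block columns before $i$ vanish.

If $i=j$, take a unit eigenvector $u\in\mathcal E_i$ of $H_{ii}$ with eigenvalue $\sigma\ne0$. Put $w=Hu/\sigma$, so that $w-u$ is supported on blocks after $i$. Define

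$$H'=H-\sigma ww^{\mathsf T},\qquad L_1=I+(w-u)u^{\mathsf T},\qquad S_*=\sigma uu^{\mathsf T}.$$

Then $H'u=0$.

If $i<j$, take unit singular vectors $u\in\mathcal E_i$ and $v\in\mathcal E_j$ of $H_{ij}$, with singular value $\sigma>0$. Put

$$c=v^{\mathsf T}Hv,\qquad w=Hu/\sigma,\qquad w'=(Hv-\tfrac c2w)/\sigma.$$

Then $w-v$ is supported on blocks after $j$, and $w'-u$ on blocks after $i$. In particular, $w^{\mathsf T}u=0$, $w^{\mathsf T}v=w'^{\mathsf T}u=1$ and $w'^{\mathsf T}v=c/(2\sigma)$. Define

$$H'=H-\sigma(ww'^{\mathsf T}+w'w^{\mathsf T}),\qquad L_1=I+(w'-u)u^{\mathsf T}+(w-v)v^{\mathsf T},\qquad S_*=\sigma(uv^{\mathsf T}+vu^{\mathsf T}).$$

These inner products give $H'u=H'v=0$.

In both cases $L_1$ is unit lower triangular. It is the identity on the orthogonal complement $\mathcal U$ of the chosen vectors, and $\mathcal U$ contains $\operatorname{ran}H'$. Hence $H=L_1(S_*+H')L_1^{\mathsf T}$. Apply the induction hypothesis to $H'$ on $\mathcal U=\bigoplus_k(\mathcal E_k\cap\mathcal U)$, and extend the resulting triangular factor by the identity on $\mathcal U^\perp$.

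**Formula and uniqueness.** A vector $y$ lies in $\mathcal Y_{ij}$ exactly when it has an *extension* $\hat y\in\mathbb R^n$ with

$$\hat y_j=y,\qquad \hat y_{>j}=0,\qquad (H\hat y)_{<i}=0.$$

Let $\hat x$ be an extension of $x\in\mathcal Y_{ji}$. Two extensions of $y$ differ only on blocks before $j$, where $H\hat x$ vanishes. So $\hat x^{\mathsf T}H\hat y$ does not depend on the choice of $\hat y$. Choosing $\hat y_{<j}=-(H_{<i,<j})^+H_{<i,j}y$ gives

$$\hat x^{\mathsf T}H\hat y=x^{\mathsf T}(H\hat y)_i=x^{\mathsf T}S_{ij}y.$$

Now let $H=LS'L^{\mathsf T}$, with $L$ unit lower triangular and $S'$ reduced. The map $\hat y\mapsto L^{\mathsf T}\hat y$ is a bijection between extensions for $H$ and extensions for $S'$, and it preserves the bilinear form. Thus $H$ and $S'$ have the same spaces $\mathcal Y_{ij}$ and the same generalised Schur complements.

For fixed $k$, the ranges of the blocks $S'_{kl}$ are mutually orthogonal. So $(S'\hat y)_k=\sum_lS'_{kl}\hat y_l$ vanishes only if each term does. It follows that $\mathcal Y_{ij}=\bigcap_{k<i}\ker S'_{kj}$, and that extension by zero is allowed. This space contains $\operatorname{ran}S'_{ji}$, because $\ker S'_{kj}=(\operatorname{ran}S'_{jk})^\perp$. Therefore $S_{ij}=P_{ji}S'_{ij}P_{ij}=S'_{ij}$. ∎

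*Proof of Lemma 6.1.* Write $\mathcal L=\mathcal L_\ell$, and let $a$ be a normal index. If $\mathcal L(u^jq_a)=0$ for all $j$, then $a$ is the last normal index, and we put $a'=\infty$. Otherwise, let $a'-1\ge a$ be the first $j$ for which this value is nonzero, and call the value $\gamma$.

For $a\le j<a'$, put $p_j=u^{j-a}q_a$. These monic polynomials are $\mathcal L$-orthogonal to all polynomials of degree less than $a$. If $a'=\infty$, their Gram matrix vanishes. If $a'<\infty$, then $\mathcal L(p_jp_{j'})$ depends only on $j+j'$. It is zero for $j+j'<a+a'-1$ and equals $\gamma$ for $j+j'=a+a'-1$.

Consequently, the Hankel matrix of size $a'$ is invertible. Those of sizes strictly between $a$ and $a'$ have $q_a$ in their kernel. So $a'$ is the next normal index and $\gamma=\gamma_\beta$. Only moments $\mathcal L(u^k)$ with $k\le a+a'-1$ were used. Since $\mu_k=0$ for $2k>s$, all normal indices are at most $\lfloor s/2\rfloor+1$.

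Passing from the monomials to the $p_j$ is a triangular congruence with unit diagonal, and it makes the Hankel matrix block diagonal. Each nonzero block has the form $\gamma\,\pi(Z)J$. Here $J$ is the reversal matrix, $Z$ is the lower shift, and $\pi$ is a polynomial with $\pi(0)=1$. As $Z$ is nilpotent, $\pi(Z)$ has a square root $L_*$ that is a polynomial in $Z$ with constant term $1$. The identity $ZJ=JZ^{\mathsf T}$ gives $\gamma\,\pi(Z)J=L_*(\gamma J)L_*^{\mathsf T}$. Combining the two congruences proves the lemma. ∎
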